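# Graph cut segmentation with connectivity priors: a tight exponent in the number of holes

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We study the minimization of a submodular pairwise energy when k clicked pixels must be connected in the foreground. Call a connected component of the background a hole. We give an algorithm that uses $3^k n^{O(\sqrt h)}$ maxflow computations on n pixels. Its output is feasible and at least as good as every feasible segmentation with at most h holes. It applies to 8-neighborhood energies with 4-connectivity, and to planar connectivity graphs that contain all edges of the energy. For two clicks and fixed h it runs in polynomial time.*

*The exponent is optimal. The problem is W[1]-hard in k, and under the Exponential Time Hypothesis it has no $g(k)\,n^{o(\sqrt k)}$ algorithm. This holds even for a uniform Ising prior on the pixel grid, and even if some optimum has O(k) holes. We also show that, with unrestricted holes and general weights on the 8-neighborhood, two clicks are already NP-hard.*

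## 1. Introduction

Graph cut finds the best binary segmentation for a submodular energy, but it tends to lose thin parts of an object. Vicente, Kolmogorov and Rother [13] proposed to recover these parts by letting the user click on pixels that must be connected to the object. They proved NP-hardness on general graphs and introduced the heuristic DijkstraGC, which handles the clicks one at a time. Their work raises the question of what it costs to satisfy all clicks optimally on an image.

**Two easy cases** Without pairwise terms the problem is a Steiner tree problem, and the Dreyfus–Wagner recursion [5] solves it in time $3^k n^{O(1)}$. Without clicks it is a single maxflow. One may therefore hope for time $g(k)\,n^{O(1)}$ in general, at least on planar grids.

**Our approach** We refute this hope under standard complexity assumptions, and we determine the exponent in terms of the number $h$ of holes.

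Our algorithm, *SteinerGC*, merges partial solutions and evaluates each union by one graph cut. Its exponent is $O(\sqrt h)$ and does not depend on $k$. An insect with many legs and few loops is thus an easy instance. The guarantee covers the model used in [13], in which the energy graph is not planar.

For the lower bound we show that one click can force two neighboring holes to have complementary sizes. With $k$ clicks this encodes any constraint satisfaction problem on a grid of $\Omega(k)$ variables.

**Related work** Nowozin and Lampert [10] treat connectivity by linear programming relaxations. Exact algorithms are known for planar cuts without unary terms:

- Duan and Xu [6] keep two nodes connected while separating them from a third.
- Bezáková and Langley [2] allow any number of connected nodes.
- Bentert et al. [1] give a randomized $2^k n^{O(1)}$ algorithm for unweighted planar graphs with $k$ terminals when both sides must stay connected. They also prove W[1]-hardness on general graphs.

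Closest to our case $h=1$ is the $3^k n^{O(1)}$ algorithm of Biedl et al. [3] for a shortest curve that encloses $k$ objects and pays penalties for others. That curve may enclose a region of zero width, so it does not enforce pixel connectivity.

Our algorithm combines the subset recursion of [5], the evaluation step of DijkstraGC, and the Voronoi separators of Marx and Pilipczuk [9]. The lower bound starts from Grid Tiling, which Marx used for planar multiway cut [8], and uses Picard's encoding of implications by cuts [11].

## 2. Problem formulation

We identify a labeling $\boldsymbol x\in\{0,1\}^{\mathcal V}$ with its foreground $X\subseteq\mathcal V$, and put $n=|\mathcal V|\ge3$. The energy is

$$E(X)=\sum_{p\in\mathcal V}E_p(x_p)+\sum_{(p,q)\in\mathcal E}E_{pq}(x_p,x_q),\tag{1}$$

with rational values and submodular pairwise terms. Paths and components refer to a second graph $(\mathcal V,\mathcal F)$. We consider two types of instance:

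- **Planar:** $\mathcal F$ is connected and planar, and $\mathcal E\subseteq\mathcal F$.
- **Grid:** $\mathcal F$ is a rectangular 4-connected grid, and $\mathcal E$ is contained in the 8-connected grid.

The user supplies nonempty sets $T_1,\dots,T_k\subseteq\mathcal V$, with $k\le n$. A *click* is a set of size one. The constraints are as follows.

**C0** *The foreground is connected or empty.*

**Ck** *Some component of the foreground meets every $T_i$.*

We write **P0** and **Pk** for the minimization of (1) under these constraints. Problem **P1** of [13] is the case of two clicks. A *hole* of $X$ is a component of $\mathcal V\setminus X$, so the background around the object also counts.

**Theorem 1.** *Let $h\ge1$.*

*(a) On planar and grid instances, $3^k n^{O(\sqrt h)}$ maxflow computations suffice to find a feasible solution of* **Pk** *whose energy is at most that of every feasible solution with at most $h$ holes.*

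*(b) On planar instances the same holds for* **P0**, *with $4^k$ in place of $3^k$. Here $k$ is the number of components of an unconstrained minimizer of (1).*

The output may itself have more than $h$ holes. It is a global minimum whenever some global minimum has at most $h$ holes.

**Theorem 2.** *Fix a rational $\gamma\ge0$. Consider grid instances whose pairwise terms are $|x_p-x_q|$ on $\mathcal F$ and $\gamma|x_p-x_q|$ on diagonals, with arbitrary unary terms. Then* **Pk** *with $k$ clicks is W[1]-hard in $k$. Unless the Exponential Time Hypothesis (ETH) fails, it has no algorithm with running time $g(k)\,n^{o(\sqrt k)}$ for any computable $g$.*

*The same holds for* **P0** *on instances whose unconstrained minimizers have at most $k$ components. Both statements hold under the promise that some optimum has $O(k)$ holes.*

For $\gamma=0$ these instances are planar. Hence, under ETH, neither exponent in Theorem 1 can be reduced to $o(\sqrt h)$, whatever computable factor in $k$ and $h$ is allowed.

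**Theorem 3.** *Without a bound on the number of holes,* **P1** *is NP-hard on grid instances with pairwise terms $c_{pq}|x_p-x_q|$, $c_{pq}\ge0$.*

## 3. Algorithm

Section 3.1 describes SteinerGC. Section 3.2 constructs the separators on which it relies, and Section 3.3 proves Theorem 1.

### 3.1. SteinerGC: merging Dreyfus–Wagner and graph cuts

Give the $i$-th edge of $\mathcal F$ length $2^i$, so that distinct edge sets have distinct lengths. A *geodesic* is the unique shortest path between two nodes, possibly equal. There are at most $n^2$ geodesics. Let $w=O(\sqrt h)$ be the bound from Lemma 4 below.

For $Y\subseteq\mathcal V$ define
$$\bar E(Y)=\min\{E(Z)\mid Z\supseteq Y\}.$$
This value and a minimizer are found by one maxflow.

A *signature* $(S,\Pi,D)$ consists of:

- a union $S$ of at most $w$ geodesics;
- a family $\Pi$ of disjoint nonempty *classes*, each a union of components of $S$;
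- a set $D\subseteq\{1,\dots,k\}$.

A set $Y$ *fits* the signature if $S\subseteq Y$, every class lies within one component of $Y$, and for each $i\in D$ some component of $Y$ meets both $T_i$ and a class. The algorithm in Fig. 1 stores at most one set per signature.

> **initialize:** store $S$ under every signature $(S,\Pi,D)$ that $S$ fits
>
> **repeat** $O(n)$ times:
> - **for** all stored $Y_1,Y_2$ with disjoint index sets $D_1,D_2$, and all pairs $(S,\Pi)$:
>   - set $Y:=Y_1\cup Y_2\cup S$
>   - if $Y$ fits $(S,\Pi,D_1\cup D_2)$, store it there, unless the present entry has a smaller value of $\bar E$
>
> **output:** among $\mathcal V$ and the stored sets with $|\Pi|=1$ and $D=\{1,\dots,k\}$, choose $Y$ with least $\bar E(Y)$, and return a superset attaining this value

Figure 1. **The SteinerGC algorithm.**

The output always satisfies **Ck**. Since $S$ has at most $w$ components and we may assume $h\le n$, there are $n^{O(w)}$ pairs $(S,\Pi)$. There are $3^k$ disjoint pairs $(D_1,D_2)$. This gives the stated running time.

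### 3.2. Separators made of geodesics

A *tree decomposition* of a graph assigns a set of nodes, called a bag, to each vertex of a tree. The two ends of each edge must share a bag, and the bags containing any given node must form a nonempty subtree. We use the theorem that a planar graph with no $t\times t$ grid minor has such a decomposition with bags of size $O(t)$ [12].

**Lemma 4.** *Let $X\ne\mathcal V$ have at most $h$ holes, and let $s\in X$. The graph induced by $\mathcal E\cup\mathcal F$ on $X$ has a tree decomposition with $O(n)$ bags. Each bag contains $s$ and is a union of at most $w=O(\sqrt h)$ geodesics.*

*Proof.* We may assume that there are exactly $h$ holes. Choose a spanning tree in each. Join every $u\in X$ to its *parent*, the next node on the shortest path from $u$ to $\mathcal V\setminus X$. The result is a spanning forest $\Phi\subseteq\mathcal F$ with $h$ trees. Let $P(u)$ be that shortest path with its last node removed. It is a geodesic contained in $X$.

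Add edges to a plane drawing of $\mathcal F$ to obtain a triangulation. Let $\Gamma$ be the planar graph whose nodes are the triangles, adjacent across edges not in $\Phi$. It is connected because $\Phi$ has no cycle. It has $2n-4$ nodes and $(3n-6)-(n-h)$ edges, so its cycle space has dimension $h-1$.

This dimension does not increase under taking minors, and it equals $(t-1)^2$ for the $t\times t$ grid. Hence $\Gamma$ has a tree decomposition with $O(n)$ bags of size $O(\sqrt h)$.

For a triangle $\tau$, let $C(\tau)$ be its three nodes. On a grid instance, if $\tau$ lies in a unit square, let $C(\tau)$ be all four nodes of that square. In every bag, replace $\tau$ by the paths $P(u)$ with $u\in C(\tau)\cap X$. Every node of $X$, and every edge of $\mathcal E\cup\mathcal F$ within $X$, lies in some $C(\tau)$ and so is covered.

It remains to check the subtree condition for $v\in X$. Let $\Phi_v$ be the tree formed by $v$ and its descendants. A new bag contains $v$ exactly when the old bag contained a triangle $\tau$ with $C(\tau)\cap\Phi_v\ne\varnothing$. It suffices to show that these triangles are connected in $\Gamma$.

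Walk around $\Phi_v$, starting on one side of the edge from $v$ to its parent and ending on the other side. The walk visits every triangle incident with $\Phi_v$ and crosses no edge of $\Phi$. On a grid, any further triangle in the set is adjacent to one of these across a diagonal, and diagonals are not in $\Phi$. This proves connectivity.

Finally, add the one-node geodesic $s$ to every bag. ∎

### 3.3. Optimality of SteinerGC

Fix $X\subseteq\mathcal V$. For $A\subseteq X$ put
$$E_X(A)=\min\{E(Z)\mid A\subseteq Z\subseteq X\}.$$

**Lemma 5.**

*(a) If $S\subseteq A\cap B$, then $\bar E(A\cup B)+\bar E(S)\le\bar E(A)+\bar E(B)$.*

*(b) If $S\subseteq B\subseteq X$, then $\bar E(B)+E_X(S)\le\bar E(S)+E_X(B)$.*

*(c) Let $A,B\subseteq X$ and $S=A\cap B$. If no edge of $\mathcal E$ joins $A\setminus S$ to $X\setminus A$, then $E_X(A)+E_X(B)\le E_X(A\cup B)+E_X(S)$.*

*Proof.* In each case let $Z,Z'$ attain the two minima on the right. For (a) and (b), the sets $Z\cup Z'$ and $Z\cap Z'$ are admissible on the left, and submodularity applies.

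For (c), exchange the parts of $Z$ and $Z'$ that lie in $A\setminus S$. One resulting set contains $A$, the other contains $B$, and both lie in $X$. An edge of $\mathcal E$ leaving $A\setminus S$ ends in $S$ or outside $X$, where $Z$ and $Z'$ agree. The sum of the two energies is therefore unchanged. ∎

*Proof of Theorem 1(a).* Let $X$ be feasible with at most $h$ holes. The output step covers $X=\mathcal V$, so assume otherwise. Let $X^*$ be a component of $X$ that meets every $T_i$, and apply Lemma 4 with some $s\in X^*$.

Root the decomposition. By duplicating bags, arrange that every internal vertex has two children, and that each index $i$ is assigned to a leaf whose bag meets $T_i\cap X^*$. The tree still has size $O(n)$. For a tree vertex $t$, define:

- $S_t$, its bag, and $X_t$, the union of the bags at or below $t$;
- $D_t$, the set of indices assigned at or below $t$;
- $\Pi_t$, the partition of $S_t\cap X^*$ by the components of $X_t$.

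We claim that, after as many rounds as the height of $t$, the entry $Y_t$ for $(S_t,\Pi_t,D_t)$ exists and satisfies
$$\bar E(Y_t)-\bar E(S_t)\le E_X(X_t)-E_X(S_t).\tag{2}$$
At a leaf, $S_t$ fits and satisfies (2). Otherwise denote the children by $1,2$, and put
$$B=S_t\cup S_1\cup S_2,\qquad Y=B\cup Y_1\cup Y_2.$$

*The set $Y$ fits.* Consider a path in $X_t\cap X^*$ between nodes of $B$. Each stretch outside $B$ lies in one set $X_j\setminus S_j$ and joins two nodes in the same class of $\Pi_j$. It can be replaced by a path in $Y_j$. So the ends of the path are connected in $Y$, and every class of $\Pi_t$ lies in one component of $Y$.

If $i\in D_j$, then $T_i$ is connected in $Y_j$ to a node of $S_j\cap X^*$. From that node, follow a path in $X^*$ towards $s$ until it first meets $S_t$. This part of the path stays in $X_t$, so the same replacement connects $T_i$ to a class of $\Pi_t$.

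*The set $Y$ satisfies (2).* Apply Lemma 5(a) twice, then (b) with the induction hypothesis, then (c) twice:
$$\begin{aligned}
\bar E(Y)-\bar E(S_t)&\le\bar E(B)-\bar E(S_t)+\sum_{j=1,2}\big(\bar E(Y_j)-\bar E(S_j)\big)\\
&\le E_X(B)-E_X(S_t)+\sum_{j=1,2}\big(E_X(X_j)-E_X(S_j)\big)\\
&\le E_X(X_t)-E_X(S_t).
\end{aligned}$$
The last step uses $X_1\cap B=S_1$ and $X_2\cap(B\cup X_1)=S_2$, and that $S_j$ separates $X_j$ from the rest of $X$.

The algorithm examines $Y$, and entries only improve, so the claim follows. At the root there is one class and $X_t=X$. Since $\bar E(S_t)\le E_X(S_t)$, inequality (2) gives $\bar E(Y_t)\le E(X)$. ∎

*Proof of Theorem 1(b).* Let $X_0$ be an unconstrained minimizer, with components $C_1,\dots,C_k$. For $Q$ disjoint from $X_0$, submodularity gives
$$E(Q)-E(\varnothing)\ge E(X_0\cup Q)-E(X_0)\ge0.\tag{3}$$

For each nonempty $J\subseteq\{1,\dots,k\}$, forbid the components outside $J$ by large unary terms. Run SteinerGC with the sets $C_j$, $j\in J$, obtaining $Z$. Put $C=\bigcup_{j\in J}C_j$, and keep the component of $Z\cup C$ that contains $C$. Return the best of these candidates and $\varnothing$. The running time follows from $\sum_J3^{|J|}\le4^k$.

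Let $X$ be connected with at most $h$ holes. If $X$ misses $X_0$, then $E(X)\ge E(\varnothing)$ by (3). Otherwise let $J$ index the components met by $X$. For this $J$, the set $Z$ avoids the other components and $E(Z)\le E(X)$.

Because $\mathcal E\subseteq\mathcal F$, the function $E-E(\varnothing)$ is additive over components. Replacing $C$ by $Z\cap C$ in $X_0$ therefore shows that $E(C)\le E(Z\cap C)$. Submodularity then gives $E(Z\cup C)\le E(Z)$. The discarded components miss $X_0$, so by (3) their removal does not increase the energy. ∎

## 4. Lower bounds

We use the following form of the Grid Tiling theorem [4, Theorem 14.28]. Place $\kappa^2$ variables with domain $\{1,\dots,N-1\}$ on a $\kappa\times\kappa$ grid, with an arbitrary binary constraint on each grid edge. Deciding satisfiability is W[1]-hard in $\kappa$. Under ETH it has no $g(\kappa)N^{o(\kappa)}$ algorithm for any computable $g$.

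We first build a plane directed graph with node weights and clicks. A set of nodes is *closed* if it contains the head of every arc whose tail it contains. It is *feasible* if it is closed and connects all clicks, ignoring directions. We seek a feasible set of least weight. Section 4.3 transfers this problem to pixels.

### 4.1. One click couples two holes

A *tile* is the grid $\{0,\dots,N\}^2$ with every edge directed away from the line $i+j=N$. Its *gates* are the nodes $(b,N-b)$ on this line. We call $A=(N,0)$ and $B=(0,N)$ its *tips*, $(0,0)$ its *outer corner*, and $(N,N)$ its *inner corner*.

Each side is a directed path from a tip to a corner. Given a closed set $X$, the *depth* of a side is the number of its nodes in $X$, not counting the corner.

The nodes reachable from gate $b$ form the set
$$R_b=\big([0,b]\times[0,N-b]\big)\cup\big([b,N]\times[N-b,N]\big).$$
It contains no other gate. It has depth $b$ on the two sides at $A$, and depth $N-b$ on the two sides at $B$ (Fig. 2).

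```
B . # # # I
. . # # # #
# # G # # #
# # # . . .
# # # . . .
O # # . . A
```
Figure 2. **A tile with $N=5$.** *The set $R_2$ consists of the gate G, the corners O and I, and the nodes marked #.*

A *lens* consists of two tiles glued node by node along the two sides at their inner corners, $A$ to $A$ and $B$ to $B$. It is a disk bounded by the four remaining sides, called *ports*. The common inner corner is a click. The rest of the construction attaches only to ports and contains other clicks. Every feasible set therefore contains a gate of each lens.

Let $a,b$ be the depths of the glued sides at $A,B$. In tile $j\in\{1,2\}$, let $a_j,b_j$ be the depths of the ports at $A,B$, and let $r_j$ be the number of gates in $X$. Put
$$m=a+b-N+1,\qquad m_j=a_j+b_j-N+1,$$
$$\Psi=(m-1)+\sum_{j=1,2}\big[N(m-r_j)+(m_j-r_j)\big]+|X\cap\{A,B\}|.\tag{4}$$
Up to a constant, $\Psi$ is a sum of integer node weights.

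**Lemma 6.** *Every feasible set has $\Psi\ge0$. If $\Psi=0$, there is a value $x\in\{1,\dots,N-1\}$ such that both ports at $A$ have depth $x$ and both ports at $B$ have depth $N-x$. Conversely, for any such $x$, taking $R_x$ in both tiles gives $\Psi=0$.*

*Proof.* A gate of tile $j$ can belong to $X$ only if its index lies between $N-\min(b,b_j)$ and $\min(a,a_j)$. Hence $r_j\ge1$ implies
$$r_j\le\min(a,a_j)+\min(b,b_j)-N+1\le\min(m,m_j).\tag{5}$$
Some gate is present, so $m\ge1$.

If $r_j\ge1$, the $j$-th bracket in (4) is nonnegative by (5). If $r_j=0$, it is at least $N+(1-N)=1$. Thus $\Psi\ge0$.

If $\Psi=0$, then $m=m_j=r_j=1$ for both tiles. Equality in (5) forces $a_j=a$ and $b_j=b$, and $m=1$ means $a+b=N$. Neither tip is in $X$, so $1\le a\le N-1$. The converse follows by substitution. ∎

The click needs only one gate. The weights make the second gate profitable, and this carries the value through the lens.

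### 4.2. Variables and constraints

**Variables** Give a port sign $+$ if its tip is $A$, and sign $-$ otherwise. Call it *rising* if the clockwise boundary walk runs from its corner to its tip, and *falling* otherwise. Clockwise, the ports of a lens are
$$(\text{rising},+),\quad(\text{falling},+),\quad(\text{rising},-),\quad(\text{falling},-).$$

To a rising port of sign $\sigma$ we can glue the falling port of sign $\sigma$ of a new lens, tip to tip and corner to corner. The union is again a disk. The old port is replaced by
$$(\text{rising},-\sigma),\quad(\text{falling},-\sigma),\quad(\text{rising},\sigma).$$

Starting from one lens, six such steps give eight rising ports. At most two further steps at each of them produce a port of any prescribed direction and sign. So at most 23 lenses form a disk with eight ports of prescribed types in prescribed cyclic order.

We use one such disk per variable. If all its lenses have $\Psi=0$, they share one value $x$. All ports of sign $+$ then have depth $x$, and the others have depth $N-x$.

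**Links** Let $P,P'$ be ports of different variables, one rising and one falling. A *link* between them has nodes $(i,j)\in\{1,\dots,N-1\}^2$, with arcs from $(i,j)$ to $(i-1,j)$ and $(i,j-1)$. Here $(i,0)$ denotes the node of $P$ at distance $i$ from its corner, and $(0,j)$ denotes the node of $P'$ at distance $j$ from its corner.

The boundary of the link follows one port towards its corner and the other away from its corner. Since the ports have opposite directions, the link can be drawn without crossings in a corridor between the two disks.

If the ports have depths $d,d'\le N-1$, a closed set can use only the link nodes in $[1,d]\times[1,d']$, and it can use all of them.

**Constraints** For adjacent variables $x,y$, let $\pi(x,y)$ be 1 if their constraint is violated and 0 otherwise. Set $\pi=0$ when an argument is 0, and write
$$\pi(i,j)-\pi(i-1,j)-\pi(i,j-1)+\pi(i-1,j-1)=\Delta^+_{ij}-\Delta^-_{ij},$$
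where $\Delta^\pm_{ij}\ge0$ are the positive and negative parts. With all indices in $\{1,\dots,N-1\}$, telescoping gives
$$\pi(x,y)=\sum_{i\le x}\sum_j\Delta^+_{ij}-\sum_{i\le x,\ j>y}\Delta^+_{ij}-\sum_{i\le x,\ j\le y}\Delta^-_{ij}.\tag{6}$$
We realize the three terms as follows.

1. On a port of $x$ of sign $+$, add weight $\sum_j\Delta^+_{ij}$ to the node at distance $i$ from the corner.
2. Link a port of $x$ of sign $+$ to a port of $y$ of sign $-$. For $j\ge2$, give node $(i,N+1-j)$ weight $-\Delta^+_{ij}$. This node is available exactly when $i\le x$ and $j>y$.
3. Link ports of $x$ and $y$ that both have sign $+$. Give node $(i,j)$ weight $-\Delta^-_{ij}$.

Other link nodes have weight zero. Each variable needs at most eight ports, and the corridors follow the edges of the $\kappa\times\kappa$ grid. We obtain a simple connected plane graph $H$ with $O(\kappa^2)$ clicks.

The objective is the sum of the constraint weights plus $\Lambda\sum\Psi$, where the latter sum runs over all lenses. We choose $\Lambda$ greater than twice the total absolute value of the constraint weights.

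**Lemma 7.** *The minimum over feasible sets equals the least number of violated constraints. It is attained by a connected set whose complement has $O(\kappa^2)$ components.*

*Proof.* Given an assignment, take $R_x$ in every tile of a variable with value $x$, and take all available link nodes. This set is closed and connected, and it contains every click. By Lemma 6 and (6), its objective is the number of violated constraints. Its complement has two connected pieces in each tile and at most one in each link.

By the choice of $\Lambda$, an optimal feasible set has $\Psi=0$ in every lens, so it defines an assignment. Link weights are nonpositive, so the set just constructed from this assignment is at least as good. ∎

### 4.3. From plane graphs to pixels

*Proof of Theorem 2.* We triangulate $H$, represent it by regions of pixels, and then choose the unary terms.

**Triangulation** In a face with boundary walk $v_1,\dots,v_\ell$, insert a cycle $u_1,\dots,u_\ell$ and a center joined to every $u_i$. Give these edges both directions. Add arcs from $u_i$ to $v_i$ and $v_{i+1}$, with indices taken cyclically. New nodes have weight zero. The result is a simple plane triangulation $H'$.

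A closed set that contains a new node contains the whole boundary of its face. The new nodes therefore create no new connections between old nodes, and the optimum is unchanged.

Extend the set of Lemma 7 by filling every face whose boundary it contains. The set remains connected. Each unfilled face attaches to an old node outside the set, so the complement still has $O(\kappa^2)$ components.

**Regions** In polynomial time, a planar graph can be drawn on an integer grid of polynomial size, with disjoint horizontal segments for nodes and noncrossing vertical segments for edges [7]. This gives disjoint connected pixel sets for the nodes of $H'$, adjacent whenever the nodes are adjacent. Grow these sets until they partition the grid, and call them *regions*.

Two 8-neighbors lie in the same region or in regions that are adjacent in $H'$. Indeed, the grid remains planar after adding any one diagonal. Contracting the regions gives a planar supergraph of $H'$ on the same nodes, and $H'$ is maximal planar. In particular, a union of regions has the same component structure as the corresponding node set.

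**Unary terms** Consider a pairwise term $c|x_p-x_q|$, where $c\in\{1,\gamma\}$. If a one-way arc leads from the region of $p$ to that of $q$, add the unary expression $c(x_p-x_q)$. The sum is $2c\,x_p(1-x_q)$. Leave all other pairwise terms as they are.

The energy so far is zero on closed unions of regions, and at least 1 on every other labeling. Now put the weight of each node on one pixel of its region, scaled so that the absolute values sum to less than $1/2$. Put one click in each clicked region.

The whole grid is a feasible closed set. Hence every optimum of **Pk** is a closed union of regions, and by Lemma 7 its value decides satisfiability. Some optimum is connected and has $O(\kappa^2)$ holes. We have $k=\Theta(\kappa^2)$ and $n=(\kappa N)^{O(1)}$, and all numbers have $O(\log n)$ bits. This proves the statements about **Pk**.

**Problem P0** Give each clicked pixel a reward larger than the range of the remaining energy. Every optimum of **P0** then contains all clicks. Since **Pk** has a connected optimum, the two optimal values differ only by the total reward.

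Every unconstrained minimizer also contains all clicks, and comparison with the whole grid shows that it is a closed union of regions. From every node of $H'$, a directed path leads to a corner of a tile. Thus each component of the minimizer contains a corner, and there are only $O(\kappa^2)$ corners. ∎

### 4.4. Two clicks and unrestricted holes

*Proof of Theorem 3.* We reduce from Vertex Cover on a graph with $m$ edges and no isolated vertices. Let $L$ exceed the number of vertices.

Start with a horizontal *route* from $s=(0,0)$ to $t=(6m,0)$. For the $j$-th edge, replace the pixel $(6j-3,0)$ by the ring of its eight neighbors. A path along the route must use one of the two pixels $(6j-3,\pm1)$. Assign one of them to each end of the edge.

For each vertex, join its assigned pixels by a tree of 8-neighborhood edges, called a *wire*. A wire leaves $(6j-3,\pm1)$ by a vertical step to $(6j-3,\pm2)$ and then a diagonal step to $(6j-2,\pm3)$. After this diagonal step, it avoids the route, the pixels $(6j'-3,\pm2)$, and all their 4-neighbors. It may pass around $s$ to reach the other side of the route.

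Two wires can cross on the two diagonals of a unit square. Pixel-disjoint wires can therefore be laid out in a grid of polynomial size.

Give wire edges weight $L$ and all other edges weight zero. One pixel of each wire has foreground cost 1. Pixels on neither the route nor a wire have foreground cost $L$. All other costs are zero.

A labeling of energy below $L$ is constant on each wire and uses only the route and the wires. The diagonal steps cut the wires off from the route in $\mathcal F$, so they provide no detours. If $s$ and $t$ are connected, the selected wires therefore form a vertex cover. Conversely, the wires of any cover, together with the unassigned route pixels, connect $s$ to $t$. The minimum energy is the size of a minimum vertex cover. ∎

## 5. Conclusions and Future Work

On planar and grid instances, $k$ connectivity clicks can be optimized jointly in time $3^k n^{O(\sqrt h)}$ whenever some optimum has at most $h$ holes. Under ETH the order of the exponent cannot be improved, even for a uniform Ising prior.

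Three limitations remain. First, Theorem 1 counts every hole, including small ones caused by noise; we have not proved an $n^{O(\sqrt k)}$ bound for planar instances with arbitrarily many holes. Second, Theorem 3 uses edges of weight zero, so it does not settle two clicks under a uniform 8-neighborhood prior. Third, we have not optimized the constant in the exponent or tested SteinerGC on images.
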